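\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\method}{\emph{Rival-Learner}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\AReg}{\overline{\Reg}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\circled}[1]{\textcircled{\scriptsize #1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\method: Margin-Free Fast Rates for\\ Ranking Treatment Effects at Typical Costs}
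\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking of individuals by treatment benefit is meant to be reused: when the cost of treatment changes, only the cutoff moves. How well can one ranking do against the best policy chosen separately for each cost? At a fixed cost, the minimax regret against a policy class of VC dimension $d$ is of order $\sqrt{d/n}$, and faster rates are usually obtained from a margin condition and a well-specified class. In this paper, we show that the root-$n$ barrier can be confined to a vanishing set of costs without either assumption. We introduce \method, which builds one randomized score from $O(n\log n)$ exact calls to a weighted classifier. Suppose that the doubly robust pseudo outcome is bounded, and let $\varepsilon^2=d\log n/n+\beta^2$, where $\beta$ is the product-form nuisance error (zero in randomized trials). With high probability, the regret is $O(\varepsilon)$ at every cost, it exceeds $t$ only on a set of costs of length $O(\varepsilon^4/t^3)$, and its positive part is $O(\varepsilon^{4/3})$ on average over costs. In randomized trials these bounds are optimal up to logarithms, and no learner confined to the class attains them in general. We further show that, in balanced trials, every class with at least two policies has one of three minimax rates for the cost-averaged regret, up to logarithms: $n^{-1}$ if its Littlestone dimension is finite, $n^{-2/3}$ if only its VC dimension is finite, and a constant otherwise.
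\end{abstract}

\section{Introduction}
\label{sec:intro}

Treatment decisions are often made from a priority list. Individuals are sorted once, and the list is cut where the benefit no longer pays for the treatment.

\textbf{Examples.} \emph{A health insurer widens eligibility for a drug when its price falls. A retailer sends more coupons in a week when they are cheap to deliver. Several municipalities use the same score to fill a training program whose cost differs between them. In each case the score is learned once and is then used at costs that were unknown when the data were collected.}

\citet{arno2026} argue that such lists should be learned directly, because ordering individuals is less demanding than estimating their conditional average treatment effects (CATEs), and because one ranking can serve many allocation problems. They give a Neyman-orthogonal ranking loss and identify its population minimizers. This leaves open how good the resulting decisions can be in finite samples, particularly when the model class cannot express the true ordering.

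Policy learning supplies a benchmark. At a fixed cost, the regret against a class of VC dimension $d$ is of order $\sqrt{d/n}$, and this cannot be improved in the worst case \citep{kitagawa2018,athey2021}. The familiar faster rate $n^{-2/3}$ rests on two assumptions: the class contains the unconstrained optimal policy, and few individuals have a CATE close to the cost. Both concern the function that a ranking method is supposed not to need. Since one ranking has to solve all of these policy problems at once, one might expect $\sqrt{d/n}$ to be the most it can offer.

In this paper, we show that one ranking can offer considerably more. It attains the rate $n^{-2/3}$, up to logarithms, at all but a small fraction of costs, with \textbf{neither} assumption. A cost is hard when two nearly optimal policies disagree on a large group. Our learner, \textbf{\method}, looks for such a pair at every cost and fits a score that is consistent with all the pairs. At a given cost, the score then either improves on the pair or places many individuals near the cutoff. It cannot do the latter at many costs, because the population has total mass one.

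Our main \textbf{contributions} hold for bounded pseudo outcomes and are as follows. \textbf{(1)}~For an arbitrary policy class, we prove a regret bound in which the margin of the unknown CATE is replaced by the margin of the \emph{learned score}. For VC classes, and nuisance error $\beta=O(n^{-1/2})$, this gives regret $(d/n)^{2/3}$ on average over costs and $\sqrt{d/n}$ at every cost, up to logarithms. \textbf{(2)}~We prove lower bounds that match the entire distribution of the regret across costs, up to logarithms, and we show that the learner has to leave the class. \textbf{(3)}~In balanced trials, we determine the minimax exponent of the cost-averaged regret for every class with at least two policies. It is $1$, $2/3$, or $0$.

The score uses a lottery, which can be removed for atomless covariates at the price of a logarithm. The gain concerns typical \emph{costs}. A particular cost can be exceptional, and we show that no such assumption-free gain exists for typical \emph{budgets}.

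\section{Related work}
\label{sec:related}

Our results connect (i)~ranking of treatment effects, (ii)~fast rates in policy learning, and (iii)~prediction for many decision problems.

\textbf{Ranking of treatment effects.} The Rank-Learner of \citet{arno2026} is our starting point. Causal isotonic calibration \citep{vanderlaan2023} reaches an $n^{-2/3}$ rate for calibrating a \emph{given} score. \citet{lan2024} aggregate misspecified CATE models at a fast rate in squared error, which does not control the regret against the best policy at a given cost. \citet{casacuberta2026} show that coarse estimates give good allocations when the true effects are well spread. In bipartite ranking, \citet{clemencon2008} observe that averaging over thresholds weakens the required noise condition; their fast rates involve the approximation error of the class.

\textbf{Fast rates in policy learning.} Rates under margin conditions are due to \citet{mammen1999} and \citet{massart2006}; see \citet{kitagawa2018} for treatment choice. \citet{bousquet2021} obtain fast rates without a margin condition by rewarding abstention, and \citet{sawarni2025} extend this to policies. Our pairing of an empirical maximizer with a second nearly optimal policy is borrowed from these works and from the star algorithm of \citet{audibert2007}. Abstention can be read as an average over two nearby costs, so those bounds allow a gain at one cost to offset a loss at another. We allow neither abstention nor offsetting.

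\textbf{Prediction for many decision problems.} An omnipredictor \citep{gopalan2022} competes with a class under many losses at once. \citet{okoroafor2025} and \citet{gibbs2025} attain regret $\sqrt{d/n}$, up to logarithms, simultaneously at all costs. The closest faster results are the $n^{-2/3}$ bounds on normalized squared swap multicalibration error of \citet{luo2025} and \citet{hu2025}, which rely on online learners for the class. Integrating such a bound over costs controls the cost-averaged regret. For finite classes, the exponent $2/3$ is therefore within reach of those methods, although we have not seen this consequence stated. Our forecasting step uses established tools: defensive forecasting \citep{vovk2005}, randomization between neighboring forecasts \citep{foster1999}, product weights \citep{cesabianchi2007}, tests that compare two decision rules \citep{gopalan2023}, and bias bounds that scale with the frequency of an event \citep{noarov2025}.

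\textbf{Research gap.} To our knowledge, earlier work does not determine at how many costs the root-$n$ rate is unavoidable, does not obtain the faster rate from an offline classification oracle for an arbitrary class, and does not classify the possible rates. Table~\ref{tab:position} compares the guarantees.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Method & One score & Misspecified & Margin-free & Typical cost\\
\midrule
Welfare maximization & no & yes & yes & $(d/n)^{1/2}$\\
Welfare maximization with margin & no & no & no & $(d/n)^{2/3}$\\
Omniprediction & yes & yes & yes & $(d/n)^{1/2}$\\
\method (this work) & yes & yes & yes & $(d/n)^{2/3}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Comparison of guarantees.} Regret against a class of VC dimension $d$ in a randomized trial, ignoring logarithms. \emph{Misspecified}: the class need not contain the optimal policy.}
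\label{tab:position}
\end{table}

\section{Problem setup}
\label{sec:setup}

\textbf{Data.} An observation $W=(X,T,Y)$ consists of covariates $X\in\cX\subseteq\mathbb{R}^D$, a treatment $T\in\{0,1\}$, and an outcome $Y$. Our learner uses two independent i.i.d.\ samples, each of size $n\ge4$. We write $\Pp_n$ for the empirical mean over the first. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

\textbf{Identification.} Let $e(x)=\Pp(T=1\mid X=x)$ and $\mu_t(x)=\E[Y\mid T=t,X=x]$. Estimates $\hat e,\hat\mu_0,\hat\mu_1$ come from separate data and are treated as fixed. The doubly robust pseudo outcome is
\[
\phi=\hat\mu_1(X)-\hat\mu_0(X)+\frac{T\,(Y-\hat\mu_1(X))}{\hat e(X)}-\frac{(1-T)(Y-\hat\mu_0(X))}{1-\hat e(X)}.
\]

\begin{assumption}[Identification and boundedness]\label{ass}
Consistency, positivity, and unconfoundedness hold, so that the CATE is $\tau=\mu_1-\mu_0$. Moreover, $|\tau|\le1$ and $|\phi|\le1$.
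\end{assumption}

The second part is a choice of units when the outcomes and the $\hat\mu_t$ are bounded and $\hat e$ is bounded away from $0$ and $1$. Direct calculation gives $\E[\phi\mid X]=\tau(X)+b(X)$, where
\[
b=(e-\hat e)\Big(\frac{\mu_1-\hat\mu_1}{\hat e}+\frac{\mu_0-\hat\mu_0}{1-\hat e}\Big).
\]
We put $\beta^2=\E[b(X)^2]$. The learner does not need to know $\beta$. A \emph{balanced trial} is a distribution with $e\equiv1/2$ and $|Y|\le1/2$. There we take $\phi=2(2T-1)Y$, so that $|\phi|\le 1$ and $\beta=0$.

\textbf{Objective.} Let $\Pi$ be a class of policies $\pi:\cX\to\{0,1\}$. For example, $\Pi$ may contain all top segments $\I\{g(x)>u\}$ of all scores $g$ in a ranking model. We assume that suprema and selections over $\Pi$ are measurable, as they can be taken to be for countable $\Pi$. At a cost $c\in[-1,1]$ per treated individual, a possibly randomized policy has net value
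\[
V_c(\pi)=\E[(\tau(X)-c)\,\pi].
\]
We learn one score $G=g(X,\xi)$, where $\xi$ is an independent lottery number. At cost $c$ we treat the top segment $G_c=\I\{G>c\}$. The regret and the cost-averaged regret are
\[
\Reg(c)=\sup_{\pi\in\Pi}V_c(\pi)-V_c(G_c),\qquad
\AReg=\int_{-1}^1\Reg(c)_+\,dc .
\]
The comparator changes with $c$. Because of the positive part, beating the class at one cost earns no credit at another. Expectations involving $G$ are over a new individual and the lottery, with the training data held fixed. We write $\Delta(\pi,\pi')=\E|\pi-\pi'|$, and $\Leb$ for Lebesgue measure on the set of costs.

\section{Principles of fast rates}
\label{sec:principles}

\textbf{Local complexity.} Similar policies can be compared accurately. For $h>0$, we measure this by
\begin{equation}\label{eq:gamma}
\Gamma(h)=\sup_{\pi,\pi'\in\Pi}\ \max_{\psi\in\{\phi(\pi-\pi'),\ \pi-\pi',\ |\pi-\pi'|\}}
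\Big\{|\Pp_n\psi-\E\psi|-h\,\Delta(\pi,\pi')\Big\}\ \ge 0 .
\end{equation}
For a VC class, $\Gamma(h)$ is at most of order $d\log n/(nh)$ with high probability (Lemma~\ref{lem:gamma}).

\textbf{The classical argument.} Suppose that $\beta=0$ and that $\pi^*=\I\{\tau>c\}$ lies in $\Pi$. The empirical welfare maximizer $\hat\pi$ then has regret $R=\E[|\tau-c|\,|\hat\pi-\pi^*|]\le 2h\Delta(\hat\pi,\pi^*)+2\Gamma(h)$. Writing $R=2R-R$ gives
\begin{equation}\label{eq:classical}
R\le \E\big(4h-|\tau(X)-c|\big)_++4\Gamma(h).
\end{equation}
If $\tau(X)$ has a bounded density, the first term is $O(h^2)$, and balancing the two terms gives the exponent $2/3$.

\textbf{Why misspecification breaks it.} If $\pi^*\notin\Pi$, two distant policies can be almost tied even though no individual has an effect near $c$. If they treat equally many individuals, they are almost tied at \emph{every} cost. Averaging over costs then does nothing for a learner that must choose between them.

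\section{Margin-free ranking of treatment effects}
\label{sec:theory}

\textbf{Motivation.} We first recover Eq.~\eqref{eq:classical} for misspecified classes, with $G$ in place of $\tau(X)$. We then derive rates, prove their optimality, and classify policy classes. The learner is described in Section~\ref{sec:method}. It uses the scales
\[
\cH=\{2^{-j}:\ 1/n\le 2^{-j}\le1/4\}.
\]

\begin{theorem}[The learned score supplies the margin]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\Pi$ be any policy class, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, the score of \method satisfies, for all $c\in[-1,1]$, $h\in\cH$, and $\pi\in\Pi$,
\begin{equation}\label{eq:main}
V_c(\pi)-V_c(G_c)+\frac h2\,\Delta(\pi,G_c)\ \le\ \E\big(30h-|G-c|\big)_++r(h),
\end{equation}
where, for an absolute constant $C_0\ge1$,
\[
r(h)=7\Gamma(h)+\frac{C_0\log(n/\alpha)}{nh}+\frac{\beta^2}{2h}.
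\]
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:main}.

\textbf{Intuition of the bound.} The first term on the right measures how many individuals have a \emph{score} near the cutoff. It can be evaluated from covariates alone, so a user can see at which costs the guarantee is weak. Whatever the distribution of $G$,
\begin{equation}\label{eq:tent}
\int_{\mathbb{R}}\E\big(30h-|G-c|\big)_+\,dc=900h^2 .
\end{equation}
At a typical cost, this term therefore behaves as if a margin condition held. The score need not be close to the CATE.

\begin{theorem}[Regret across costs]\label{thm:rates}
Let Assumption~\ref{ass} hold, let $\Pi$ have VC dimension $d<\infty$, and put
\[
\varepsilon^2=\frac{\min\{\log|\Pi|,\ d\log n\}+\log(n/\alpha)}{n}+\beta^2 .
\]
With probability at least $1-2\alpha$, \method satisfies, for all $t>0$,
\begin{equation}\label{eq:rates}
\sup_c\Reg(c)\le C\varepsilon,\qquad
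\Leb\{c:\Reg(c)\ge t\}\le \frac{C\varepsilon^4}{t^3},\qquad
\AReg\le C\varepsilon^{4/3}.
\end{equation}
Suppose instead that the $L_1$ bracketing entropy of $\Pi$ at each scale $u\in(0,1]$ is at most $Au^{-\rho}$, with $0<\rho<1$. Then, with the same probability,
\begin{equation}\label{eq:nonpar}
\AReg\le C_{A,\rho}\Big\{n^{-2/(3+\rho)}+\big(\log(n/\alpha)/n+\beta^2\big)^{2/3}\Big\}.
\end{equation}
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:rates}.

Regret of the worst-case order $\varepsilon$ thus occurs only on a set of costs of length $O(\varepsilon)$. Outside a set of length $\gamma$, the regret is at most $C\gamma^{-1/3}\varepsilon^{4/3}$.

For a fixed randomized trial and a fixed VC class, apply Eq.~\eqref{eq:rates} with $n=2^j$, $\alpha=j^{-2}$, and $t=\varepsilon^{4/3}\sqrt j$. The failure probabilities and the lengths of the exceptional sets are both summable. By the Borel--Cantelli lemma, almost surely and for \emph{almost every} cost $c$, we have $\Reg(c)_+=O(n^{-2/3}\log^{7/6}n)$ along these sample sizes.

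\textbf{Optimality.} In the lower bounds, a \emph{learner} sees $n$ observations and may return a separate randomized policy for each cost. Its policies need not be nested, and they replace $G_c$ in the definition of regret.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $1\le d\le n$ be an integer and let $\delta=\sqrt{d/n}$.
\begin{enumerate}
\item[(a)] There is a class of at most $n^{1/3}2^d$ linear threshold rules on $\mathbb{R}^{d+1}$ with the following property. For every learner and every $t\in[\delta^{4/3}/128,\ \delta/128]$, some balanced trial has
\[
\E\Leb\{c:\Reg(c)\ge t\}\ge c_0\,\delta^4/t^3 .
\]
In particular, some balanced trial has $\E\,\AReg\ge c_0\delta^{4/3}$.
\item[(b)] There is a class $\Pi$ of $2^d$ policies such that every learner that returns mixtures of policies in $\Pi$ has $\E\,\AReg\ge\delta/16$ in some balanced trial.
\item[(c)] Add the two constant policies to the class in (b). Consider any learner that returns, for each budget $q$, a policy treating a fraction $q$. In some balanced trial, its expected shortfall in $\E[\tau\pi]$ against the best mixture from the class with the same budget, integrated over $q\in[1/4,3/4]$, is at least $\delta/128$.
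\end{enumerate}
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:lower}.

Part (a) matches Eq.~\eqref{eq:rates} up to logarithms. If $d\ge\log n$ and $\alpha=1/n$, its class has $\varepsilon\le C\delta$, so the match is up to constants. The same construction shows that the exponent in Eq.~\eqref{eq:nonpar} is optimal. Part (b) covers empirical welfare maximization, and part (c) explains why the results are stated in terms of costs.

\textbf{Which classes have which rate.} Say that $\Pi$ \emph{ranks} the points $x_1,\dots,x_k$ if it contains policies $\pi_0,\dots,\pi_k$ with $\pi_j(x_i)=\I\{i>j\}$. In words, it contains every top segment of this list. The \emph{ranking length} $\ell$ of $\Pi$ is the supremum of such $k$, and it is at least the VC dimension. Up to an additive one, $\ell$ is the threshold dimension, which is finite exactly when the Littlestone dimension is finite \citep[a theorem of Shelah; see][]{alon2019}.

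Let $\mathfrak{M}_n(\Pi)$ be the infimum over learners of the supremum over balanced trials of $\E\,\AReg$.

\begin{theorem}[Three possible rates]\label{thm:tri}
Let $\Pi$ contain at least two policies, and let $n\ge8$. If its VC dimension $d$ is finite, then
\begin{equation}\label{eq:tri}
c_0\min\Big\{\frac{\ell}{n},\ n^{-2/3}\Big\}\ \le\ \mathfrak{M}_n(\Pi)\ \le\
C\min\Big\{\frac{\ell d\log^3n}{n},\ \Big(\frac{d\log n}{n}\Big)^{2/3}\Big\},
\end{equation}
and \method attains the upper bound without knowing $d$ or $\ell$. If $d=\infty$, then $\mathfrak{M}_n(\Pi)\ge1/512$. Hence, for a fixed class and up to logarithmic factors, $\mathfrak{M}_n(\Pi)$ is of order
\[
n^{-1}\ \text{ if }\ell<\infty,\qquad
n^{-2/3}\ \text{ if }d<\ell=\infty,\qquad
1\ \text{ if }d=\infty .
\]
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:tri}.

At a fixed cost, the first two cases have the same rate $n^{-1/2}$. Across costs, that rate never occurs. The exponent for a VC class depends only on whether the class can express arbitrarily long rankings.

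\textbf{Behavior under nuisance error.} The nuisance error enters the cost-averaged bound in Eq.~\eqref{eq:rates} as $\beta^{4/3}$. With more computation, this improves to the optimal order $\beta^2$.

\begin{theorem}[Optimal nuisance dependence]\label{thm:nuis}
Let Assumption~\ref{ass} hold and let $\Pi$ be finite. If step~\circled{3} of Section~\ref{sec:method} is run with $\cL=\Pi$, then, with probability at least $1-\alpha$,
\[
\AReg\le C\big(\log(|\Pi|n/\alpha)/n\big)^{2/3}+2\beta^2 .
\]
Conversely, let $\Pi$ consist of the two constant policies on $[0,1]$, let $\hat e\equiv1/2$ and $\hat\mu_t\equiv0$, and let $\gamma_e,\gamma_\mu\in(0,1/4]$. For every $n$ and every learner, some distribution with $|Y|\le1/2$, $|e-\hat e|\le\gamma_e$, and $|\mu_t-\hat\mu_t|\le\gamma_\mu$ has $\E\,\AReg\ge(\gamma_e\gamma_\mu)^2/5$. For such distributions, $\beta\le4\gamma_e\gamma_\mu$.
\end{theorem}

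\emph{Proof.} See Appendix~\ref{app:nuis}.

\section{\method: A learner for all treatment costs}
\label{sec:method}

\method has four steps. It \circled{1} forms pseudo outcomes, \circled{2} collects a short list of policies on the first sample, \circled{3} merges the list into a score on the second sample, and \circled{4} ranks by that score. It works on the grid $\cC=\{-1,-1+1/n,\dots,1\}$.

\circled{1} \textbf{Nuisance estimation.} We fit $\hat e,\hat\mu_0,\hat\mu_1$ by any method on separate data and compute $\phi$ on both samples.

\circled{2} \textbf{Anchors and rivals.} For each $c\in\cC$ and $h\in\cH$, we compute
\begin{equation}\label{eq:rival}
\hat\pi_c\in\arg\max_{\pi\in\Pi}\Pp_n[(\phi-c)\pi],\qquad
\tilde\pi_{c,h}\in\arg\max_{\pi\in\Pi}\Pp_n\big[(\phi-c)\pi+4h\,|\pi-\hat\pi_c|\big].
\end{equation}
The \emph{anchor} $\hat\pi_c$ is the usual welfare maximizer. Its \emph{rival} $\tilde\pi_{c,h}$ is rewarded for disagreeing with it. Since $|\pi-\hat\pi_c|=\hat\pi_c+(1-2\hat\pi_c)\pi$, both are weighted classification problems. Let $\cL$ be the list of these $O(n\log n)$ policies. The class $\Pi$ is not used again.

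\circled{3} \textbf{Merging by forecasting.} A \emph{test} is a triple $a=(\pi,c,h)\in\cL\times\cC\times\cH$. We write $h_a=h$ and $f_a(x,v)=\pi(x)-\I\{v>c\}$. Each test starts with weight $K_0(a)=1$. In round $t=1,\dots,n$, let
\[
\Psi_t(x,v)=\sum_a K_{t-1}(a)\,h_a\,f_a(x,v).
\]
This is a weighted vote of the listed policies at $x$, minus a nondecreasing function of $v$. We define a forecast $G_t(x)\in\cC\setminus\{-1\}$ at the point where $\Psi_t(x,\cdot)$ changes sign:
\begin{itemize}
\item If $\Psi_t(x,-1+1/n)\le0$, then $G_t(x)=-1+1/n$.
\item Otherwise, if $\Psi_t(x,1)\ge0$, then $G_t(x)=1$.
\item Otherwise, there are neighboring grid points $v<v'$ with $\Psi_t(x,v)>0\ge\Psi_t(x,v')$. The lottery chooses between them so that $\E_\xi\Psi_t(x,G_t(x))=0$.
\end{itemize}
With the $t$-th observation $(X_t,\phi_t)$ of the second sample, we then update
\[
K_t(a)=K_{t-1}(a)\big(1+h_aZ_t(a)\big),\qquad
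Z_t(a)=\E_\xi\big[(\phi_t-G_t(X_t))\,f_a(X_t,G_t(X_t))\big].
\]
This step takes a number of arithmetic operations and policy evaluations that is polynomial in $n$ and $|\cL|$.

\circled{4} \textbf{Inference.} Each new individual draws a round $t$ uniformly from $\{1,\dots,n\}$, as part of the lottery, and receives the score $G=G_t(X)$.

Theorem~\ref{thm:main} also gives a bound at a budget $q\in(0,1)$. With ties broken at random, the top fraction $q$ is a mixture of $\I\{G>c_q\}$ and $\I\{G\ge c_q\}$ for a grid point $c_q>-1$. Eq.~\eqref{eq:main} holds at $c_q$ for both rules, for the second by letting $c\uparrow c_q$. Cost terms cancel between policies that treat the same fraction. Thus the right side of Eq.~\eqref{eq:main} at $c_q$ bounds the shortfall against every mixture from $\Pi$ with budget $q$.

The lottery can be removed by a standard purification argument.

\begin{proposition}[Deterministic scores]\label{prop:det}
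Partition $\cX$ into finitely many cells, each of probability at most $\bar p$, and draw the lottery once per cell during training. With probability at least $1-2\alpha$, the resulting deterministic score satisfies Eq.~\eqref{eq:main} with $r(h)$ increased by $C\bar p\log(n/\alpha)/h$. If the law of $X$ has no atoms, cutting $\cX$ at the first-sample covariates in lexicographic order gives $\bar p\le\log((n+1)/\alpha)/n$ with probability at least $1-\alpha$.
\end{proposition}

\emph{Proof.} See Appendix~\ref{app:det}.

\section{Conclusion}
A single ranking can compete with the best policy of a VC class at each cost, and in randomized trials it does so at nearly the rate $n^{-2/3}$ for almost every cost. This requires no margin condition, no correct specification, and no consistent estimate of the CATE. The exponent is optimal exactly for those VC classes that express arbitrarily long rankings.

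The results are theoretical, and we report no experiments. The learner needs exact solutions of Eq.~\eqref{eq:rival}, which can be computationally hard for rich classes. A cost of special interest, such as zero when many effects are close to zero, may lie in the exceptional set. We leave open whether the logarithmic factors for VC classes can be removed.

\section*{Impact statement}
The guarantees concern average net benefit and assume that there is no hidden confounding. They do not address how the benefit is distributed across groups. A randomized score can also give different priorities to individuals with the same covariates, which will not be acceptable in every application.

\appendix

\section{Derivation and proof of the margin bound}
\label{app:main}

\textbf{Strategy.} We first show that the score competes with each \emph{listed} policy, with a surplus that grows with their disagreement. We then show that the anchor and its rival transfer this property to the whole class.

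\subsection{The forecasting step}

Let $J=|\cL|\,|\cC|\,|\cH|$ be the number of tests, and let $L=\log(2J^2/\alpha)$.

\begin{lemma}\label{lem:forecast}
Let $\cL$ be any finite list that is independent of the second sample. With probability at least $1-\alpha$, for all $(\pi,c,h)\in\cL\times\cC\times\cH$,
\begin{equation}\label{eq:forecast}
\E[(\phi-G)(\pi-G_c)]\le 8h\,\Delta(\pi,G_c)+\frac{L}{nh}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|Z_t(a)|\le2$ and $h_a\le1/4$, all weights are positive. Put $S_t=\sum_aK_t(a)$. Then $|\Psi_t|\le S_{t-1}/4$, and
\[
S_t-S_{t-1}=\E_\xi\big[(\phi_t-G_t(X_t))\,\Psi_t(X_t,G_t(X_t))\big]\le \frac{S_{t-1}}{4n}.
\]
We check the inequality in the three cases that define $G_t$. In the first, $\Psi_t\le0$ and $\phi_t-G_t\ge-1/n$. In the second, $\Psi_t\ge0$ and $\phi_t-G_t\le0$. In the third, $\E_\xi\Psi_t=0$, so $\phi_t$ can be replaced by $v$, and $|v-G_t|\le1/n$. It follows that, for every data sequence,
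\begin{equation}\label{eq:capital}
K_n(a)\le S_n\le Je^{1/4}\le2J .
\end{equation}

Fix a test $a=(\pi,c,h)$. Let $\E_{t-1}$ condition on $\cL$ and on the first $t-1$ observations of the second sample. Put $z_t=\E_{t-1}Z_t(a)$ and $q_t=\E_{t-1}\E_\xi|f_a(X_t,G_t(X_t))|$. Jensen's inequality gives $\E_{t-1}Z_t(a)^2\le4q_t$. For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Therefore
\[
\E_{t-1}\big[(1+hZ_t(a))^{-1}\big]\le\exp(-hz_t+8h^2q_t).
\]
Hence $K_n(a)^{-1}\exp\{\sum_t(hz_t-8h^2q_t)\}$ is the final value of a nonnegative supermartingale that starts at $1$. By Markov's inequality, it is at most $J/\alpha$ with probability at least $1-\alpha/J$. Together with Eq.~\eqref{eq:capital}, this gives $\sum_t(hz_t-8h^2q_t)\le L$.

Since $G$ uses a uniformly drawn round, $n^{-1}\sum_tz_t=\E[(\phi-G)(\pi-G_c)]$ and $n^{-1}\sum_tq_t=\Delta(\pi,G_c)$. We divide by $nh$ and take a union bound over the tests.
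\end{proof}

For every policy $\pi$, checking the cases $G>c$ and $G\le c$ shows that $(G-c)(\pi-G_c)=-|G-c|\,|\pi-G_c|$. Consequently,
\begin{equation}\label{eq:identity}
\E[(\phi-c)(\pi-G_c)]=\E[(\phi-G)(\pi-G_c)]-\E\big[|G-c|\,|\pi-G_c|\big].
\end{equation}

\subsection{From the list to the class}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use only the following weaker form of Eq.~\eqref{eq:forecast}, with $\Lambda=L/n$:
\begin{equation}\label{eq:weak}
\E[(\phi-G)(\pi-G_c)]\le12h\,\Delta(\pi,G_c)+\Lambda/h
\qquad\text{for all }(\pi,c,h)\in\cL\times\cC\times\cH .
\end{equation}
Fix $c\in\cC$ and $h\in\cH$. Abbreviate $\hat\pi=\hat\pi_c$, $\tilde\pi=\tilde\pi_{c,h}$, $\Gamma=\Gamma(h)$, and $U(\pi)=\E[(\phi-c)\pi]$. Let $B=\E(30h-|G-c|)_++\Lambda/h$.

\textbf{Listed policies.} We have $12h-|G-c|\le-18h+(30h-|G-c|)_+$. Eqs.~\eqref{eq:identity} and~\eqref{eq:weak} therefore give
\begin{equation}\label{eq:listed}
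U(\pi')\le U(G_c)-18h\,\Delta(\pi',G_c)+B\qquad\text{for }\pi'\in\{\hat\pi,\tilde\pi\}.
\end{equation}

\textbf{Optimality of the rival.} The rival maximizes
\[
F(\pi)=\Pp_n[(\phi-c)(\pi-\hat\pi)]+4h\,\Pp_n|\pi-\hat\pi| .
\]
By Eq.~\eqref{eq:gamma} and $|c|\le1$, the first term is within $2h\Delta(\pi,\hat\pi)+2\Gamma$ of $U(\pi)-U(\hat\pi)$. Since $4h\le1$, the second term is within $h\Delta(\pi,\hat\pi)+\Gamma$ of $4h\Delta(\pi,\hat\pi)$. Thus $F(\pi)\le F(\tilde\pi)$ implies, for every $\pi\in\Pi$,
\begin{equation}\label{eq:step2}
U(\pi)+h\Delta(\pi,\hat\pi)\le U(\tilde\pi)+7h\Delta(\tilde\pi,\hat\pi)+6\Gamma .
\end{equation}

\textbf{Optimality of the anchor.} Since $\Pp_n[(\phi-c)(\tilde\pi-\hat\pi)]\le0$, we have $U(\tilde\pi)\le U(\hat\pi)+2h\Delta(\tilde\pi,\hat\pi)+2\Gamma$. We apply this to one half of $U(\tilde\pi)$ in Eq.~\eqref{eq:step2} and then use Eq.~\eqref{eq:listed}:
\begin{align*}
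U(\pi)+h\Delta(\pi,\hat\pi)
&\le\tfrac12\big(U(\tilde\pi)+U(\hat\pi)\big)+8h\Delta(\tilde\pi,\hat\pi)+7\Gamma\\
&\le U(G_c)-9h\big(\Delta(\tilde\pi,G_c)+\Delta(\hat\pi,G_c)\big)+8h\Delta(\tilde\pi,\hat\pi)+B+7\Gamma\\
&\le U(G_c)-h\Delta(\hat\pi,G_c)+B+7\Gamma .
\end{align*}
The last line uses the triangle inequality. A second use of it yields
\[
U(\pi)-U(G_c)+h\Delta(\pi,G_c)\le B+7\Gamma .
\]

\textbf{Nuisance error.} The differences $V_c(\pi)-V_c(G_c)$ and $U(\pi)-U(G_c)$ differ by
\[
|\E[b(X)(\pi-G_c)]|\le\beta\sqrt{\Delta(\pi,G_c)}\le\frac h2\Delta(\pi,G_c)+\frac{\beta^2}{2h}.
\]
This proves Eq.~\eqref{eq:main} on the grid, with $\Lambda/h$ as the middle term of $r(h)$.

\textbf{Costs off the grid.} For a general $c$, let $c'$ be the largest grid point with $c'\le c$. Since $G$ takes values in the grid, $G_c=G_{c'}$. Replacing $c'$ by $c$ changes each side of Eq.~\eqref{eq:main} by at most $1/n$, and $2/n\le1/(nh)$. Finally, $J$ is at most a fixed power of $n$, so $L+1\le C_0\log(n/\alpha)$.
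\end{proof}

\subsection{Removing the lottery}
\label{app:det}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Condition on data for which Eq.~\eqref{eq:forecast} holds, and fix a test $(\pi,c,h)$. Give cell $\cX_i$ the lottery number $\xi_i$, and define
\[
A_i=\E\big[\I\{X\in\cX_i\}(\phi-G)(\pi-G_c)\mid\xi=\xi_i\big],\qquad
N_i=\E\big[\I\{X\in\cX_i\}\,|\pi-G_c|\mid\xi=\xi_i\big].
\]
The variables $Q_i=A_i-12hN_i$ are independent and satisfy $|Q_i|\le5N_i\le5\bar p$. Put $\theta=h/(10\bar p)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\log\E\exp\Big(\theta\sum_iQ_i\Big)\le\theta\sum_i\big(\E A_i-12h\,\E N_i+2.5h\,\E N_i\big)\le\frac{\theta L}{nh},
\]
where the last step is Eq.~\eqref{eq:forecast}. By Markov's inequality and a union bound, with probability at least $1-\alpha$ all tests satisfy $\sum_iQ_i\le L/(nh)+10\bar p\log(J/\alpha)/h$. This is Eq.~\eqref{eq:weak} for the deterministic score, with $\Lambda=L/n+10\bar p\log(J/\alpha)$. The preceding proof then applies.

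If $X$ has no atoms, its distribution function in the lexicographic order, evaluated at $X$, is uniform: by exchangeability, its $k$-th moment is $1/(k+1)$. The cell probabilities are therefore the spacings of $n$ uniform variables. The largest exceeds $p$ with probability at most $(n+1)e^{-np}$.
\end{proof}

\section{Proof of the rates across costs}
\label{app:rates}

\begin{lemma}\label{lem:gamma}
If $\Pi$ has VC dimension $d$, then with probability at least $1-\alpha$, for all $h\in\cH$,
\[
\Gamma(h)\le C\,\frac{\min\{\log|\Pi|,\ d\log n\}+\log(n/\alpha)}{nh}.
\]
Under the bracketing condition of Theorem~\ref{thm:rates}, with the same probability and for all $h\in\cH$,
\[
\Gamma(h)\le C_{A,\rho}\big\{h(nh^2)^{-1/(1+\rho)}+\log(n/\alpha)/(nh)\big\}.
\]
\end{lemma}

\begin{proof}
Every $\psi$ in Eq.~\eqref{eq:gamma} satisfies $|\psi|\le|\pi-\pi'|$. For finite $\Pi$, Bernstein's inequality and a union bound give
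\begin{equation}\label{eq:relative}
|\Pp_n\psi-\E\psi|\le C\Big(\sqrt{\Delta(\pi,\pi')\,y/n}+y/n\Big)
\end{equation}
with $y=\log(6|\Pi|^2/\alpha)$.

For a class of sets $S$ of VC dimension $O(d)$, the relative deviation inequality \citep[Theorem~5.1]{boucheron2005} gives $|\Pp_n(S)-\Pp(S)|\le C(\sqrt{\Pp(S)y/n}+y/n)$ for all $S$, with probability $1-\alpha$ and $y=d\log n+\log(n/\alpha)$. We apply it to the sets $\{\pi>\pi'\}\cap\{\pm\phi>u\}$ with $u\in\mathbb{R}$. Each has probability at most $\Delta(\pi,\pi')$. Each $\psi$ is a signed sum of at most four indicators of such sets, or of their integrals over $u\in[0,1]$. Hence Eq.~\eqref{eq:relative} also holds with this $y$. In both cases its right side is at most $h\Delta(\pi,\pi')+Cy/(nh)$.

In the bracketing case, let constants depend on $A$ and $\rho$. Let $\Omega(s)$ be the supremum of $|\Pp_n\psi-\E\psi|$ over pairs with $\Delta(\pi,\pi')\le s$. These functions are bounded by $1$, have second moment at most $s$, and have $L_2$ bracketing entropy at most $Cu^{-2\rho}$. The bracketing maximal inequality \citep[Lemma~3.4.2]{vdvw1996} and Talagrand's inequality \citep{bousquet2002} give, with probability at least $1-e^{-y}$,
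\[
\Omega(s)\le C\Big(\frac{s^{(1-\rho)/2}}{\sqrt n}+\frac{s^{-\rho}}{n}+\sqrt{\frac{sy}{n}}+\frac yn\Big).
\]
Take $y=C\log(n/\alpha)$, and let $s_0$ be a large multiple of $(nh^2)^{-1/(1+\rho)}+y/(nh^2)$. A union bound gives $\Omega(s)\le hs/2$ for all $h\in\cH$ and all $s=2^js_0$ with $0\le j\le\lceil\log_2n\rceil$. For each pair, use the smallest such $s$ with $s\ge\Delta(\pi,\pi')$. This shows that $\Gamma(h)\le hs_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Eqs.~\eqref{eq:main} and~\eqref{eq:tent} and Markov's inequality, every $h\in\cH$ satisfies
\begin{gather*}
\sup_c\Reg(c)\le30h+r(h),\qquad \AReg\le900h^2+2r(h),\\
\Leb\{c:\Reg(c)\ge t\}\le1800h^2/t\qquad\text{if }t\ge2r(h).
\end{gather*}
Lemma~\ref{lem:gamma} gives $r(h)\le C_1\varepsilon^2/h$ with $C_1\ge1$. We have $\Reg(c)\le2$, so we may assume $t\le2$. Also $\varepsilon^2\ge1/n$.

For every $s\in[1/n,1/4]$, the set $\cH$ contains some $h\in[s,2s]$. In the three bounds above, we take $s=\varepsilon$, $s=\varepsilon^{2/3}$, and $s=2C_1\varepsilon^2/t$, respectively. Each value is at least $1/n$. If it exceeds $1/4$, the corresponding claim in Eq.~\eqref{eq:rates} is trivial for large $C$. Otherwise the claim follows by substitution.

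For Eq.~\eqref{eq:nonpar}, use the second part of Lemma~\ref{lem:gamma}, whose bound decreases in $h$. Take $s$ to be the larger of $n^{-1/(3+\rho)}$ and $(\log(n/\alpha)/n+\beta^2)^{1/3}$.
\end{proof}

\section{Proof of the lower bounds}
\label{app:lower}

\textbf{Strategy.} We place independent copies of the usual hypercube construction at many different costs. All trials have $Y\in\{-1/2,1/2\}$ and $\mu_1=-\mu_0=\tau/2$. Given $X$, the treatment is then a fair coin, and $\phi\in\{-1,1\}$ is independent of it with mean $\tau(X)$. For two such sign variables with means $\tau,\tau'\in[-1/2,1/2]$, the Kullback--Leibler divergence is at most the $\chi^2$-divergence, which is at most $\frac43(\tau-\tau')^2$.

A \emph{$(K,d)$-staircase} for $\Pi$ is a family of distinct points $x_{k,i}$, with $k\le K$ and $i\le d$, that has the following property. For every level $k$ and every $S\subseteq\{1,\dots,d\}$, some policy in $\Pi$ treats all points at higher levels, no points at lower levels, and exactly those points $x_{k,i}$ at level $k$ with $i\in S$.

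\begin{lemma}\label{lem:stair}
Suppose that $\Pi$ has a $(K,d)$-staircase with $K^3d\le n$, and put $h=\frac18\sqrt{Kd/n}$. There is a prior on balanced trials under which every learner satisfies
\[
\E\,\AReg\ge\frac{Kd}{512n},\qquad
\E\Leb\Big\{c:\Reg(c)\ge\frac{h}{16K}\Big\}\ge\frac{Kh}{7}.
\]
\end{lemma}

\begin{proof}
Let $X$ be uniform on the staircase. Put $c_k=4h(k-1)$ and $\tau(x_{k,i})=c_k+hs_{k,i}$, with independent uniform signs $s_{k,i}$. Since $h\le1/(8K)$, we have $|\tau|\le1/2$.

Fix $c$ with $|c-c_k|\le h/2$. On the staircase, the policy $\I\{\tau>c\}$ agrees with a member of $\Pi$. Let $p_i$ be the probability with which the learner treats $x_{k,i}$ at cost $c$. Every point contributes a nonnegative amount to the regret, so
\[
\Reg(c)\ge\frac{h}{2K}\,\mathrm{Err},\qquad
\mathrm{Err}=\frac1d\sum_{i=1}^d\big|p_i-\I\{s_{k,i}=1\}\big|\in[0,1].
\]
Flipping one sign changes the law of the sample by a divergence of at most $16nh^2/(3Kd)=1/12$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\E\,\mathrm{Err}\ge\frac12(1-\frac14)\ge\frac14$, which implies $\Pp(\mathrm{Err}\ge1/8)\ge1/7$. Both claims follow by integrating over the $K$ disjoint cost intervals, each of length $h$.
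\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part (a).} Let $x_{k,i}\in\mathbb{R}\times\mathbb{R}^d$ consist of the number $k$ and the $i$-th unit vector, for $k\le\delta^{-2/3}$. These points form a staircase for the rules
\[
(z,u)\mapsto\I\big\{z-k+\tfrac12\langle s,u\rangle>0\big\},\qquad k\le\delta^{-2/3},\quad s\in\{-1,1\}^d .
\]
There are at most $n^{1/3}2^d$ such rules. Given $t$, we use the first $K=\lfloor(\delta/(128t))^2\rfloor$ levels. Then $1\le K\le\delta^{-2/3}$, and Lemma~\ref{lem:stair} applies with
\[
\frac{h}{16K}=\frac{\delta}{128\sqrt K}\ge t,\qquad
\frac{Kh}{7}=\frac{K^{3/2}\delta}{56}\ge\frac{c_0\delta^4}{t^3}.
\]
Some trial in the support of the prior attains at least the prior average. The bound on $\AReg$ follows by taking the smallest $t$.

\textbf{Parts (b) and (c).} Let $X=(i,z)$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$. Let $\Pi$ consist of the policies $\pi_s(i,z)=\I\{z=s_i\}$ for $s\in\{-1,1\}^d$. Put $\tau(i,z)=hs_iz$, where $h=\delta/8$ and $s$ is uniform.

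As above, flipping $s_i$ moves the law of the sample by at most $1/4$ in total variation. Hence $\E\,|\E[s_i\mid\text{data}]|\le1/4$. For any learned policy with treatment probabilities $p(i,z)$, the prior mean of $\E[\tau\pi]$ is therefore
\[
\frac{h}{2d}\sum_{i=1}^d\E\big[s_i\,(p(i,1)-p(i,-1))\big]\le\frac h8 .
\]
In contrast, $\E[\tau\pi_s]=h/2$. Every mixture from $\Pi$ treats half of the population, so its cost term equals that of $\pi_s$. Its expected regret is thus at least $3h/8$ at every cost, which proves (b).

Mixing $\pi_s$ with a constant policy gives $\E[\tau\pi]=h\min\{q,1-q\}\ge h/4$ at any budget $q\in[1/4,3/4]$. The expected shortfall at each of these budgets is at least $h/8$, which proves (c).
\end{proof}

\textbf{The nonparametric exponent.} Take the staircase class of part (a) with $K=\lfloor n^{1/(3+\rho)}\rfloor$ levels and $d=\lfloor K^\rho\rfloor$. At a scale $u\ge1/K$, grouping consecutive levels covers the class by $O(1/u)$ brackets. At smaller scales, its entropy is at most $\log(K2^d)\le C_\rho u^{-\rho}$. The bracketing condition thus holds with $A$ depending only on $\rho$, and Lemma~\ref{lem:stair} gives $\E\,\AReg\ge c_0n^{-2/(3+\rho)}$.

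\section{Proof of the classification of rates}
\label{app:tri}

\textbf{Strategy.} At a cost with large regret, Eq.~\eqref{eq:main} forces some policy in $\Pi$ to be close to $G_c$. The rules $G_c$ are nested. Many such costs therefore produce a long ranking inside $\Pi$.

\begin{lemma}\label{lem:ladder}
Suppose that $1\le\ell<\infty$ and that Eq.~\eqref{eq:main} holds. Then, for every $h\in\cH$,
\[
\Leb\{c:\Reg(c)>2r(h)\}\le C\ell h\log n .
\]
\end{lemma}

\begin{proof}
Call a cost \emph{bad} if $\Reg(c)>2r(h)$. Its \emph{window} is the event $\{|G-c|<30h\}$, whose probability we denote by $\nu(c)$. For a bad cost, choose $\pi_c\in\Pi$ with $V_c(\pi_c)-V_c(G_c)>2r(h)$. Eq.~\eqref{eq:main} gives $r(h)+\frac h2\Delta(\pi_c,G_c)<30h\,\nu(c)$. Since $r(h)\ge1/(nh)$ and $h\le1/4$,
\begin{equation}\label{eq:bad}
\Delta(\pi_c,G_c)<60\,\nu(c),\qquad \nu(c)>\frac1{2n}.
\end{equation}

Take a maximal set of bad costs that are at least $60h$ apart. Their windows are disjoint, and the intervals of radius $60h$ around them cover all bad costs. Group these costs by the dyadic interval $(s,2s]$ that contains $\nu(c)$. By Eq.~\eqref{eq:bad}, there are at most $\log_2(4n)$ groups. It suffices to show that each group has at most $481(2\ell+1)$ members.

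Sort a group of size $N$, and select its first member and every $481$st member after it. This gives costs $c^{(0)}<\dots<c^{(m)}$ with $m=\lfloor(N-1)/481\rfloor$. We may assume $m\ge1$. The events
\[
E_j=\{c^{(j-1)}<G\le c^{(j)}\},\qquad j=1,\dots,m,
\]
are disjoint. Each contains $480$ windows of the group and so has probability greater than $480s$. Let $E$ be the event that $\pi_{c^{(i)}}(X)\ne G_{c^{(i)}}$ for some $i\in\{0,\dots,m\}$. By Eq.~\eqref{eq:bad},
\[
\Pp(E)<120s(m+1)\le240sm .
\]
Hence fewer than $m/2$ of the events $E_j$ are contained in $E$.

Let $j_1<\dots<j_k$ index the remaining events, so that $k>m/2$. For each $a\le k$, choose an outcome $(x_a,\xi_a)\in E_{j_a}\setminus E$. Then $\pi_{c^{(i)}}(x_a)=\I\{i<j_a\}$ for all $i$. The policies with indices $i=0,j_1,\dots,j_k$ therefore rank $x_1,\dots,x_k$. We conclude that $k\le\ell$, so $m\le2\ell$ and $N\le481(2\ell+1)$.
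\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
\textbf{Upper bounds.} We split the observations into two halves, which affects only constants. We take $\alpha=1/n$, so that $\varepsilon^2\le Cd\log n/n$. Since $\AReg\le4$, the failure events contribute $O(1/n)$ to the expectation. Theorem~\ref{thm:rates} then gives the bound $C(d\log n/n)^{2/3}$.

Now let $\ell<\infty$, and recall that $r(h)\le C_1\varepsilon^2/h$. For $t\in[8C_1\varepsilon^2,2]$, choose $h\in\cH$ between $2C_1\varepsilon^2/t$ and $4C_1\varepsilon^2/t$. Then $2r(h)\le t$, and Lemma~\ref{lem:ladder} gives $\Leb\{c:\Reg(c)>t\}\le C\ell\varepsilon^2\log n/t$. For smaller $t$, this measure is at most $2$. Integrating over $t\in(0,2]$ gives
\[
\AReg\le16C_1\varepsilon^2+C\ell\varepsilon^2\log^2n\le\frac{C\ell d\log^3n}{n}.
\]

\textbf{Lower bounds.} Two distinct policies rank one point, so $\ell\ge1$. Any $K$ ranked points form a $(K,1)$-staircase. Lemma~\ref{lem:stair} with $K=\min\{\ell,\lfloor n^{1/3}\rfloor\}$ gives the left side of Eq.~\eqref{eq:tri}. If the VC dimension is infinite, then $n$ shattered points form a $(1,n)$-staircase, and the lemma gives $1/512$.
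\end{proof}

\section{Proof of the optimal nuisance dependence}
\label{app:nuis}

\begin{proof}[Proof of Theorem~\ref{thm:nuis}]
\textbf{Upper bound.} With $\cL=\Pi$, Lemma~\ref{lem:forecast} holds for every policy, and $L\le C\log(|\Pi|n/\alpha)$. We combine it with Eq.~\eqref{eq:identity} and $\E[\phi\mid X]=\tau(X)+b(X)$, and we pass from the grid to all costs as in Appendix~\ref{app:main}. This gives
\[
\Reg(c)\le\E\big(8h+|b(X)|-|G-c|\big)_++\frac{L+1}{nh}.
\]
The first term integrates over $c\in\mathbb{R}$ to $\E(8h+|b(X)|)^2\le128h^2+2\beta^2$. It remains to choose $h$ of order $(L/n)^{1/3}$. If that value exceeds $1/4$, the claim is trivial.

\textbf{Lower bound.} We use correlated sign perturbations of the nuisance functions, in the manner of \citet{robins2009} and \citet{jin2025}. Let $X$ be uniform on $5n^2$ points, each carrying an independent uniform sign $s_x$. Put $\theta=\gamma_e\gamma_\mu$, and let the effect $\tau\in\{-\theta,\theta\}$ be constant, with a uniform sign. Let $Y\in\{-1/2,1/2\}$ and
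\[
e(x)=\frac12+\gamma_es_x,\qquad
\mu_1(x)=\frac\tau2-\frac{\tau s_x}{4\gamma_e},\qquad
\mu_0(x)=-\frac\tau2-\frac{\tau s_x}{4\gamma_e}.
\]
Then $|e-1/2|\le\gamma_e$ and $|\mu_t|\le\gamma_\mu$. Both $e\mu_1$ and $(1-e)\mu_0$ average to zero over $s_x$. After this averaging, $(T,Y)$ is uniform on its four values for either sign of $\tau$.

With probability at least $4/5$, the sampled covariates are all distinct, and the data are then independent of $\tau$. For $|c|\le\theta/2$, a policy that treats a fraction $p$ has regret at least $\frac\theta2\,|p-\I\{\tau>0\}|$. Its expected regret is thus at least $\frac45\cdot\frac\theta4=\theta/5$. Integrating over these costs gives $\theta^2/5$. The bound $\beta\le4\gamma_e\gamma_\mu$ follows from the formula for $b$.
\end{proof}

\end{document}
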